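\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\rad}{\operatorname{rad}}

\title{Sampling Noise Is Lookahead:\\
The Exact Step-Size Condition for Policy Gradient\\ to Avoid Local Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
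\maketitle

\begin{abstract}
When the initial distribution does not cover the state space, projected policy
gradient can stop at suboptimal local maxima. Koren et al.\ showed that an
$m$-step tree search shrinks the set of stationary policies along a chain
$\Pi^0\supseteq\Pi^1\supseteq\cdots$. We prove that \emph{stochastic} projected
policy gradient descends the same chain with no search, model or exploration
bonus, and that its step sizes decide how far. In every finite discounted MDP,
if the step sizes are non-increasing, are $o(1/\log k)$ and satisfy
$\sum_k\eta_k^{m+1}=\infty$, then the values converge almost surely to those of
a policy in $\Pi^m$. We then give an exact criterion for global convergence, in
the form of Hajek's theorem on simulated annealing. Each MDP has an integer
critical depth $D$, which is at most the search depth that removes all local
optima and at most the radius of the transition graph. For almost every reward
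function and every initial policy, the return converges almost surely to the
optimum \emph{if and only if} $\sum_k\eta_k^{D+1}=\infty$. When $D\ge1$, every
Robbins--Monro schedule in this class fails with positive probability, the best
power-law schedule has average suboptimality $\Theta(n^{-1/(D+1)})$, and a small
constant step $\eta$ needs $\Theta(\eta^{-(D+1)})$ iterations from the worst
initial policy.
\end{abstract}

\section{Introduction}

The global convergence theory of projected policy gradient (PG) rests on
coverage: the initial distribution must charge every state, or a distribution
mismatch coefficient must be finite \cite{agarwal,xiao,liu}. For exact gradients
some such assumption is unavoidable, since without it the return has suboptimal
local maxima \cite{bhandari}. A policy avoids a region because it acts badly
there, and it continues to act badly there because the gradient vanishes at the
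states it avoids.

Lookahead is a natural remedy. It accelerates policy iteration and policy mirror
descent when all states are updated \cite{efroni,protopapas}, and $k$-step
gradients give approximate optimality without a mismatch coefficient
\cite{deweese}. Our starting point is the analysis by Koren et al.\
\cite{koren} of Policy Gradient with Tree Search (PGTS) \cite{kumar}, which
updates only the states that the current policy visits. They prove that the set
$\Pi^m$ of stationary policies at search depth $m$ does not depend on the step
size, and that it decreases with $m$ to the set of optimal policies. They ask
for a model-free, sample-based method with these benefits, for convergence
rates, and for the relation between the required depth and structural properties
such as the diameter.

We show that a model-free method with these benefits already exists. It is
projected PG itself, run with a standard unbiased gradient estimate and positive
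rewards. Once the gradient is sampled, \emph{the step size takes over the role
of the search depth}. With $\eta_k=(k+1)^{-1/(m+1)}$, the values converge almost
surely to those of a policy in $\Pi^m$, in every MDP and from every initial
distribution. We identify the local optima that survive a given schedule, and
obtain an integer $D$, depending only on the MDP, such that
\[
J^{\pi_k}\to J^*\ \text{ almost surely}
\qquad\Longleftrightarrow\qquad
\sum_k\eta_k^{D+1}=\infty .
\]
Sufficiency holds for every MDP and necessity for almost every reward function.
The same integer fixes the convergence rate. To our knowledge this is the first
necessary and sufficient condition, instance by instance, for global convergence
of stochastic projected PG without coverage.

The criterion has the form of Hajek's condition
$\sum_k e^{-d^*/T_k}=\infty$ for simulated annealing \cite{hajek}, but no
barrier is climbed here. Noise is also known to drive PG away from strict saddle
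points \cite{zhang}, but the policies we escape are true local maxima. Under
Robbins--Monro steps, stable policies attract stochastic projected PG with high
probability \cite{giannou}. What makes escape possible with slower schedules is
that a local maximum is flat in the directions of unvisited states, and the
noise creates a drift in these directions. A drift along a manifold of optima on
the time scale $\eta^{-2}$ is known for stochastic gradient descent \cite{li}.
In an MDP there is a whole sequence of time scales
$\eta^{-1},\eta^{-2},\eta^{-3},\dots$, one for each level of the chain $\Pi^m$.

Other explanations for the success of undirected exploration concern different
algorithms. Dann et al.\ \cite{dann} analyze fitted Q-iteration with added
$\eps$-greedy exploration, and their ``breadcrumb'' example already shows a
power of $\eps$ set by the number of actions that must change. Laidlaw et al.\
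\cite{laidlaw} relate the difficulty of an MDP to the lookahead needed from the
uniform policy. Softmax REINFORCE, which never gives an action probability zero,
converges in finite-horizon MDPs for any constant step size \cite{robertson}. In
our setting nothing is added to the state distribution, and the expected
gradient estimate is exactly the gradient that gets stuck.

The main technical obstacle is that different states learn at incomparable
rates, and which states are fast changes with the policy. The progress made at a
rarely visited state, of order $\eta^{m+1}$ per iteration, is hidden by the
$O(\eta^2)$ error in the usual ascent inequality. Standard results on
asynchronous stochastic approximation \cite{borkar,perkins} exclude this
situation by assuming comparable update frequencies. We prove instead that the
value of every state is almost non-decreasing, uniformly over the update
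frequencies and the length of the run.

\section{Preliminaries}

We consider a finite MDP $(\St,\A,P,R,\gamma,\mu)$ with $|\A|\ge2$ and
$\gamma\in(0,1)$, and use the notation of \cite{koren}. A policy $\pi$ has rows
$\pi_s=\pi(\cdot|s)\in\Delta_\A$, value $v^\pi=(I-\gamma P^\pi)^{-1}R^\pi$,
action value $Q^\pi=R+\gamma Pv^\pi$, occupancy measure
$d^\pi=\mu^\top(I-\gamma P^\pi)^{-1}$ and return $J^\pi=\mu^\top v^\pi$. It is
\emph{optimal} if $J^\pi=J^*:=\max_{\pi'}J^{\pi'}$. We write $\sigma_\pi$ for
the support of $d^\pi$, $e_a$ for a vertex of $\Delta_\A$, and $\norm{\cdot}$
for the Euclidean norm on $\mathbb R^\A$. For policies,
$\norm{\pi-\pi'}:=\max_s\norm{\pi_s-\pi'_s}$. The performance difference
identity \cite{kakade} reads
\begin{equation}\label{eq:pd}
v^{\pi'}-v^{\pi}=(I-\gamma P^{\pi'})^{-1}
\big[\ip{\pi'_s-\pi_s,Q^\pi(s,\cdot)}\big]_{s\in\St}.
\end{equation}

A \emph{route} is a sequence $s_0,a_0,s_1,\dots,s_n$ with $\mu(s_0)>0$ and
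$P(s_{i+1}|s_i,a_i)>0$ for all $i<n$. States that lie on no route play no role,
and we delete them. The \emph{distance} of a state is the length of a shortest
route to it. The \emph{radius} $\rad\le|\St|-1$ is the largest distance. We make
no assumption on $\mu$.

Let $T$ and $\T$ be the Bellman optimality operators on action values and state
values, so that $\max_a(T^mQ^\pi)(s,a)=(\T^{m+1}v^\pi)(s)$. PGTS at depth $m$ is
the update
\[
\pi_s\leftarrow\proj\big[\pi_s+\eta\,d^\pi(s)(T^mQ^\pi)(s,\cdot)\big],
\]
where $\proj$ is the Euclidean projection onto $\Delta_\A$. The case $m=0$ is
exact PG. Lemmas 1 and 2 of \cite{koren} state that, for every initial
distribution and every $\eta>0$, the set $\Pi^m$ of fixed points satisfies
\begin{equation}\label{eq:koren}
\pi\in\Pi^m
\iff \pi\text{ is greedy for }T^mQ^\pi\text{ on }\sigma_\pi
\iff \T^{m+1}v^\pi=v^\pi\text{ on }\sigma_\pi .
\end{equation}
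We let $M$ be the infimum of the depths $m$ for which $\Pi^m$ contains only
optimal policies.

\section{Method}

We study Algorithm~\ref{alg:spg}, which we call SPG. It uses the usual
geometric-time sampler \cite{kakade,agarwal}, in the version that keeps only the
last reward and is therefore bounded. A sample costs at most $2/(1-\gamma)$
transitions in expectation. The uniform action in line 4 serves to estimate all
coordinates of the gradient at $s$. The states visited after that action are
not updated.

\begin{algorithm}[h]
\caption{Stochastic projected policy gradient (SPG)}
\label{alg:spg}
\textbf{Input}: initial policy $\pi_0$, batch size $N\ge1$, deterministic
non-increasing step sizes $\eta_k\in(0,1]$
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\FOR{$i=1,\dots,N$, independently}
\STATE Draw independent $H,H'$ with $\Pr(H=h)=\Pr(H'=h)=(1-\gamma)\gamma^h$,
$h\ge0$.
\STATE Follow $\pi_k$ from $\mu$ for $H$ steps, reaching $s$. Play a uniformly
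random action $a$.
\STATE Follow $\pi_k$ for $H'$ further steps. Let $\hat r$ be the reward of the
last action played.
\STATE Set $g^i=|\A|(1-\gamma)^{-2}\hat r$ in coordinate $(s,a)$, and $g^i=0$
elsewhere.
\ENDFOR
\STATE Set $g_k=\frac1N\sum_ig^i$ and
$\pi_{k+1}(\cdot|s)=\proj[\pi_k(\cdot|s)+\eta_kg_k(s,\cdot)]$ for all $s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, SPG is run with \emph{positive rewards}. This can be arranged by
adding a constant, which changes neither exact PG nor the sets $\Pi^m$, and the
rewards in our examples are given before this shift. The shift ensures that the
estimate is noisy. Some such condition is needed: if all rewards seen are zero,
then $g_k=0$ and nothing moves.

We call a schedule \emph{admissible} if, in addition to the requirements in
Algorithm~\ref{alg:spg},
\[
\sum_k\eta_k=\infty\qquad\text{and}\qquad\eta_k\log k\to0 .
\]
The second condition is the standard replacement for square summability when
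the noise is bounded \cite{benaim}. We write $\F_k$ for the history before
iteration $k$, and $d_k,v_k,Q_k$ for $d^{\pi_k},v^{\pi_k},Q^{\pi_k}$.

\begin{lemma}[The sampled gradient]\label{lem:grad}
There is $B\ge1$, depending only on the MDP and $N$, such that for all $k,s,a$,
conditionally on $\F_k$:
\begin{itemize}
\item[(G1)] $g_k(s,a)$ has mean $d_k(s)Q_k(s,a)$, and
$\norm{g_k(s,\cdot)}\le B$;
\item[(G2)] $g_k(s,\cdot)\ne0$ with probability at most $Bd_k(s)$;
\item[(G3)] with probability at least $d_k(s)/B$ we have
$g_k(s,a)\ge g_k(s,a')+1/B$ for all $a'\ne a$.
\end{itemize}
We call the event in (G3) a \emph{kick} at $(s,a)$. It implies
$\pi_{k+1}(a|s)\ge\eta_k/(2B)$.
\end{lemma}

The following examples show the mechanism informally.

\begin{example}[Tightrope MDP \cite{efroni,koren}]\label{ex:rope}
The agent starts at $s_0$, where `left' stays put and `right' moves to $s_1$.
From $s_1$, `right' leads to an absorbing state with reward $+1$ and `left' to
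one with reward $-10$. Other rewards are zero. The all-left policy is a local
maximum, and exact PG stays there for every step size. Under SPG, kicks keep the
probability of `right' at $s_0$ at order $\eta_k$. So $s_1$ is sampled with
probability of order $\eta_k$, and each sample moves its policy by order
$\eta_k$. The total amount of learning at $s_1$ is of order $\sum_k\eta_k^2$,
which is the sum that the Robbins--Monro condition makes finite.
\end{example}

\begin{example}[Long Tightrope MDP]\label{ex:long}
The states are $s_0,\dots,s_n$ and an absorbing state $\bot$, with $n\ge1$, and
the agent starts at $s_0$. At $s_i$, `left' pays $-i\gamma^{-i}$ and leads to
$\bot$. For $i<n$, `right' pays $0$ and leads to $s_{i+1}$. At $s_n$ it pays $1$
and leads to $\bot$. At $\bot$, `left' pays $0$ and `right' pays $-1$. The
all-left policy has return $0<J^*=\gamma^n$, and under it `right' looks strictly
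worse everywhere except at $s_n$. Reaching $s_n$ takes $n$ actions of
probability about $\eta_k$ each, so the relevant sum is $\sum_k\eta_k^{n+1}$.
\end{example}

\begin{example}[Toll MDP]\label{ex:toll}
The agent starts at $s_0$, where `left' stays put and pays $0$, and `right' pays
$-(\gamma+\dots+\gamma^n)$ and leads to an absorbing state $s_1$. There `left'
pays $0$ and `right' pays $1$. The all-left policy is suboptimal, yet it lies in
$\Pi^n$, because a search of depth $n$ only just recovers the toll. SPG needs
only one unlikely action to reach $s_1$, and it keeps what it learns there. The
relevant sum is $\sum_k\eta_k^2$ for every $n\ge1$.
\end{example}

\section{Limit Points of SPG}

We first define the sets to which SPG converges and compare them with $\Pi^m$.
We then prove convergence and its converse, which together give the exact
criterion. Finally we turn to rates and to the combination of noise with search.
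All proofs are in the appendix.

\paragraph{Counting deviations refines the lookahead hierarchy.}
A step $(s_i,a_i)$ of a route is a \emph{deviation} from $\pi$ if
$\pi(a_i|s_i)=0$. Let the \emph{level} $\ell_\pi(s)$ be the least number of
deviations on a route to $s$. For integers $j\ge0$ define
\[
\sigma^j_\pi=\{s:\ell_\pi(s)\le j\},\qquad
\Lambda^j=\Big\{\pi: v^\pi(s)=\max_aQ^\pi(s,a)\ \text{ for all }
s\in\sigma^j_\pi\Big\}.
\]
Then $\sigma^0_\pi=\sigma_\pi$ and
$\Pi^0=\Lambda^0\supseteq\Lambda^1\supseteq\cdots$. Counting deviations in this
way is familiar from limited discrepancy search \cite{harvey} and from bounded
subgame perfection \cite{kalai}. The \emph{critical depth} of the MDP is
\[
D=\min\{j\ge0:\ \Lambda^j\text{ contains only optimal policies}\}.
\]

\begin{proposition}[Deviations dominate search steps]\label{prop:incl}
For every $j$ we have $\Lambda^j\subseteq\Pi^j$. Moreover
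$D\le\min\{M,\rad\}$.
\end{proposition}

Example~\ref{ex:toll} shows that $M$ has no bound in terms of the transitions
and the discount factor alone. The critical depth $D$ does have a bound of the
diameter type that Koren et al.\ anticipated.

\paragraph{The step sizes select a level of the hierarchy.}
The next theorem makes no assumption on the MDP, and in particular allows ties
between actions. Its proof uses no property of the estimate beyond (G1)--(G3).

\begin{theorem}[Noise is lookahead]\label{th:conv}
Let the schedule be admissible with $\sum_k\eta_k^{j+1}=\infty$. Then for every
initial policy, almost surely,
\[
v^{\pi_k}\to v^{\bar\pi}\qquad\text{for some }\bar\pi\in\Lambda^j\subseteq\Pi^j .
\]
\end{theorem}

Hence SPG attains $\min_{\pi\in\Pi^j}J^\pi$ or better, which is the guarantee
that \cite{koren} gives for the stationary points of a depth-$j$ search. Taking
$j=|\St|-1$ shows that the single schedule $\eta_k=1/\log^2(k+3)$ converges
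almost surely to $J^*$ in every finite MDP, from every initial distribution.

\paragraph{Deeper local optima survive.}
Call $\pi\in\Lambda^j$ \emph{strict in $\Lambda^j$} if $Q^\pi(s,\cdot)$ has a
unique maximizer at every $s\in\sigma^j_\pi$. Such a policy is a local maximum
of $J$, since
$J^\pi-J^{\pi'}=\sum_sd^\pi(s)\ip{\pi_s-\pi'_s,Q^{\pi'}(s,\cdot)}\ge0$ for
$\pi'$ near $\pi$.

\begin{theorem}[Trapping]\label{th:trap}
Let the schedule be admissible with $\sum_k\eta_k^{j+2}<\infty$, and let $\pi$
be strict in $\Lambda^j$. Then for every initial policy and every $r>0$, with
positive probability $\norm{\pi_k-\pi}\le r$ for all large $k$.
\end{theorem}

Only ties separate the two theorems. Call the MDP \emph{regular} if $D=0$ or if
some suboptimal policy is strict in $\Lambda^{D-1}$.

\begin{proposition}[Almost every MDP is regular]\label{prop:generic}
Fix $P,\gamma,\mu$. For all $R$ outside a closed set of Lebesgue measure zero,
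the MDP is regular and $Q^*(s,\cdot)$ has a unique maximizer at every state.
\end{proposition}

\begin{theorem}[Exact condition for global convergence]\label{th:main}
Consider a regular MDP, any initial policy, any batch size and any admissible
schedule. Then
\[
\Pr\big(J^{\pi_k}\to J^*\big)=1
\qquad\Longleftrightarrow\qquad
\sum_k\eta_k^{D+1}=\infty .
\]
The implication from right to left holds without regularity.
\end{theorem}

For exact gradients the step size has no effect on the stationary set
\cite[Lemma~1]{koren}. For sampled gradients it decides the outcome, and the
threshold is the same for every finite batch size. In particular, in a regular
MDP with a suboptimal stationary policy, every square-summable admissible
schedule fails with positive probability, \emph{even from an optimal initial
policy}. Table~\ref{tb:ex} lists the thresholds for our examples. In each of
them the all-left policy witnesses regularity.

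\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& Search depth $M$ & Critical depth $D$ & Almost sure optimality iff\\
\midrule
Tightrope & $1$ & $1$ & $\alpha\le1/2$\\
Long Tightrope & $n$ & $n$ & $\alpha\le1/(n+1)$\\
Toll & $>n$ & $1$ & $\alpha\le1/2$\\
\bottomrule
\end{tabular}
\caption{Thresholds for SPG with $\eta_k=(k+1)^{-\alpha}$, $0<\alpha\le1$.}
\label{tb:ex}
\end{table}

\paragraph{The critical depth fixes the rate.}
Large steps escape local optima sooner but leave more noise in the final policy.
The next result quantifies both effects.

\begin{theorem}[Time scales and rates]\label{th:rate}
Fix an MDP and a batch size.
\begin{itemize}
\item[(a)] For all $j\ge0$ and $\delta>0$ there are $C,c,\bar\eta>0$ such that,
for every constant step $\eta\le\bar\eta$ and every initial policy, with
probability at least $1-e^{-c/\eta}$,
\[
J^{\pi_k}\ge\inf_{\pi\in\Lambda^j}J^\pi-\delta
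\qquad\text{for all }k\text{ with }C\eta^{-(j+1)}\le k\le e^{c/\eta}.
\]
For $j=D$ the right-hand side is $J^*-\delta$.
\item[(b)] If the MDP is regular and $D\ge1$, there are $\delta,C>0$ and an
initial policy such that, for every constant step $\eta$ and every $n$,
\[
\Pr\Big(\max_{k\le n}J^{\pi_k}\ge J^*-\delta\Big)\le Cn\eta^{D+1}.
\]
\item[(c)] Suppose both conclusions of Proposition~\ref{prop:generic} hold, and
let $\eta_k=\eta_0(k+1)^{-\alpha}$ with $0<\alpha\le1$. If $\alpha\le1/(D+1)$,
then almost surely
\[
\sum_{k<n}(J^*-J^{\pi_k})=\Theta\Big(\sum_{k<n}\eta_k\Big).
\]
If $\alpha>1/(D+1)$, the left-hand side is $\Theta(n)$ with positive
probability.
\end{itemize}
\end{theorem}

For $D\ge1$, parts (a) and (b) show that the worst-case time to near-optimality
is of exact order $\eta^{-(D+1)}$. Part (c) shows that the best almost sure rate
of the average suboptimality over power-law schedules is $n^{-1/(D+1)}$. The
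proof of (b) uses only (G1) and (G2), so no other estimate with those two
properties can improve the exponent in (a).

\paragraph{Search depth and noise depth add.}
Define \emph{sampled PGTS} at depth $m$ by setting
$\hat r=(1-\gamma)(T^mQ^{\pi_k})(s,a)$ in Algorithm~\ref{alg:spg}. The mean of
$g_k$ is then the PGTS direction.

\begin{proposition}[Additivity]\label{prop:add}
Run sampled PGTS at depth $m$ with an admissible schedule. If
$\sum_k\eta_k^{j+1}=\infty$, then almost surely on the event that $\pi_k$
converges, its limit lies in $\Pi^{m+j}$. This is sharp: if
$\sum_k\eta_k^{j+2}<\infty$, then on the Long Tightrope MDP with $n=m+j+1$ the
return stays bounded away from $J^*$ for all large $k$ with positive
probability.
\end{proposition}

Our results leave the following questions open.
\begin{itemize}
\item The constants in Theorem~\ref{th:rate}(a) come from an induction over the
states and a compactness argument. We do not claim that they are polynomial in
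the size of the MDP. Can they be made polynomial for fixed $j$?
\item What is the exact condition for MDPs that are not regular? The Ladder MDP
of \cite{kumar,koren} is one of them, and for it we prove only sufficiency.
\end{itemize}

\section{Conclusion}

The chain of stationary sets introduced for tree search also governs stochastic
policy gradient. Each further power of the step size whose sum diverges removes
at least the local optimal values that one more step of lookahead would remove.
For almost every finite MDP a single integer determines which schedules converge
globally, how long the deepest local optimum holds the iterates, and the best
power-law rate. The analysis is tabular and relies on the projection onto the
simplex. Whether a comparable law holds under function approximation remains to
be seen.

\appendix
\section{Proofs}

The letters $C,c$ denote positive constants that may change from line to line.
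They may depend on the MDP and on $B$, and any further dependence is stated.
When a state $s$ is fixed we write $x_t=\pi_t(\cdot|s)$ and
$U_t=\mathbf 1\{g_t(s,\cdot)\ne0\}$. Since the projection is non-expansive,
$\norm{x_{t+1}-x_t}\le B\eta_tU_t$, and for every $y\in\Delta_\A$,
\begin{equation}\label{eq:onestep}
\eta_t\ip{y-x_t,g_t(s,\cdot)}\le
\tfrac12\norm{x_t-y}^2-\tfrac12\norm{x_{t+1}-y}^2+\tfrac12B^2\eta_t^2U_t .
\end{equation}
From $d^\pi=\mu^\top+\gamma d^\pi P^\pi$ we also have
\begin{equation}\label{eq:flow}
d^\pi(s)\ge\mu(s),\qquad d^\pi(s')\ge\gamma\,d^\pi(s)\pi(a|s)P(s'|s,a).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:grad}}
\begin{proof}
One sample selects $(s,a)$ with probability $(1-\gamma)d_k(s)/|\A|$, and then
$\hat r$ has mean $(1-\gamma)Q_k(s,a)$. Rewards are bounded, so (G1) holds. A
union bound over the batch gives (G2). With probability
$(1-\gamma)d_k(s)|\A|^{-N}$ the first sample selects $s$ and all $N$ samples
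play $a$. Then $g_k(s,a)\ge\min R/N$ and $g_k(s,a')=0$ for $a'\ne a$. This gives
(G3) for $B$ large enough.

Suppose a kick occurs at $(s,a)$, and put $\kappa=\eta_k/(2B)<1$. The projection
has the form $x_{k+1}(a')=(x_k(a')+\eta_kg_k(s,a')-\lambda)^+$ for a scalar
$\lambda$. If $x_{k+1}(a)<\kappa$, then $\eta_kg_k(s,a)-\lambda<\kappa$, so
$x_{k+1}(a')\le(x_k(a')-\kappa)^+$ for all $a'\ne a$. At least one of these
coordinates is positive, so their sum is at most $1-\kappa$. This contradicts
$x_{k+1}(a)<\kappa$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:incl}}
\begin{proof}
We show more generally that for all $m,j\ge0$,
\begin{equation}\label{eq:add}
\T^{m+1}v^\pi=v^\pi\text{ on }\sigma^j_\pi\quad\Longrightarrow\quad
\pi\in\Pi^{m+j}.
\end{equation}
Write $v=v^\pi$. Since $v\le\T v\le\T^{m+1}v$, the hypothesis gives $\T v=v$ on
$\sigma^j_\pi$. Suppose $\T^{m+1+i}v=v$ on $\sigma^{j-i}_\pi$ for some $i<j$.
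Every successor of a state $s\in\sigma^{j-i-1}_\pi$, under any action, lies in
$\sigma^{j-i}_\pi$. Hence $\T^{m+2+i}v(s)=\T v(s)=v(s)$. By induction
$\T^{m+j+1}v=v$ on $\sigma_\pi$, and \eqref{eq:koren} gives \eqref{eq:add}.

The case $m=0$ is $\Lambda^j\subseteq\Pi^j$, which implies $D\le M$. If
$j\ge\rad$, then $\sigma^j_\pi=\St$ for every $\pi$, so every $\pi\in\Lambda^j$
solves the Bellman equation and is optimal.
\end{proof}

\subsection{Proof of Theorem~\ref{th:conv}}

Fix $j$. We isolate four deterministic properties of a typical run
(Lemma~\ref{lem:path}). We show that they force the values to be almost monotone
(Lemmas~\ref{lem:one} and~\ref{lem:mono}), and then identify the limit
(Lemma~\ref{lem:limit}).

Consider any sequence of policies $\pi_t$ and steps $\eta_t\in(0,1]$ indexed by
an interval of integers. Put
\[
\tau^{(p)}_s(k,l)=\sum_{t=k}^{l-1}\eta_t^p\,d_t(s),
\]
and call $\tau_s=\tau^{(1)}_s$ the \emph{local time} of $s$. For $\eps\in(0,1]$,
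the sequence is an \emph{$\eps$-path} if the following hold for every state $s$
and all $k\le l$ in the interval, with $\tau=\tau_s(k,l)$.
\begin{itemize}
\item[(P1)] $\eta_td_t(s)\le\eps$ for $k\le t<l$.
\item[(P2)] $\norm{x_l-x_k}\le2B^2\tau+\eps$.
\item[(P3)] For every $y\in\Delta_\A$,
\[
\sum_{t=k}^{l-1}\eta_td_t(s)\ip{y-x_t,Q_t(s,\cdot)}\le
\tfrac12\norm{x_k-y}^2-\tfrac12\norm{x_l-y}^2+\eps(1+\tau).
\]
\item[(P4)] For every action $a$ and every integer $2\le p\le j+1$,
\[
\sum_{t=k}^{l-1}\eta_t^{p-1}d_t(s)\,x_t(a)\ge\frac{\tau^{(p)}_s(k,l)}{4B^3}-1 .
\]
\end{itemize}
The restriction of an $\eps$-path to a subinterval is an $\eps$-path. Taking
$y=e_a$ in (P3) gives
\begin{equation}\label{eq:adv}
\sum_{t=k}^{l-1}\eta_td_t(s)\big(Q_t(s,a)-v_t(s)\big)\le1+\eps(1+\tau).
\end{equation}

\begin{lemma}[Runs are $\eps$-paths]\label{lem:path}
There are $C,c>0$, depending on $j$ and $\eps$, such that for all
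$k_0<k_1\le\infty$ the run of SPG on $[k_0,k_1]$ is an $\eps$-path with
probability at least $1-C\sum_{k_0\le k<k_1}e^{-c/\eta_k}$, conditionally on
$\F_{k_0}$.
\end{lemma}
\begin{proof}
We may assume $\eta_{k_0}\le(1-\gamma)\eps/(2B^3)$, since otherwise the bound is
vacuous for large $C$. Then (P1) holds. Fix $s$ and put $\theta=\eps/(2B)$.

Let $X_t$ be $\F_{t+1}$-measurable with $|X_t|\le2BU_t$, and write
$\bar X_t=\E[X_t|\F_t]$. By (G2), $\E[X_t^2|\F_t]\le4B^3d_t(s)$. Fix $k$ and
$p\ge1$, and put $\lambda=\theta/(4B^3\eta_k)$. For $t\ge k$ we have
$|\lambda\eta_t^pX_t|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then
gives
\[
\E\big[e^{\pm\lambda\eta_t^p(X_t-\bar X_t)}\,\big|\,\F_t\big]
\le e^{4B^3\lambda^2\eta_t^{2p}d_t(s)}\le e^{\lambda\theta\eta_t^pd_t(s)}.
\]
By the maximal inequality for non-negative supermartingales, outside an event of
probability $2e^{-\lambda\theta}$,
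\begin{equation}\label{eq:conc}
\Big|\sum_{t=k}^{l-1}\eta_t^p(X_t-\bar X_t)\Big|\le
\theta\big(1+\tau^{(p)}_s(k,l)\big)\qquad\text{for all }l\ge k .
\end{equation}
We take a union bound over $k_0\le k<k_1$, over $s$, over $p\le j+1$, and over
the finitely many sequences $X$ used below.

With $X_t=U_t$ and $p=1$ we get $\sum_t\eta_tU_t\le2B\tau+\theta$, which gives
(P2). Next take $X_t=\ip{e_a-x_t,g_t(s,\cdot)}$ and $p=1$, and sum
\eqref{eq:onestep}. This gives (P3) for $y=e_a$, with error at most
$(\theta+B^3\eta_{k_0})(1+\tau)\le\eps(1+\tau)$. Both sides of (P3) are affine
in $y$, so it holds for all $y$. So far only (G1) and (G2) were used.

For (P4), let $K_t$ be the indicator of a kick at $(s,a)$. Put
$Z_t=\mathbf 1\{x_t(a)\ge\eta_t/(2B)\}$ and $X_t=K_t-U_tZ_t$. We claim that
$X_t\le Z_{t+1}-Z_t$. If $K_t=1$, then $U_t=1$, and $Z_{t+1}=1$ by
Lemma~\ref{lem:grad}. If $K_t=0$ and $U_t=1$, then $X_t=-Z_t$. If $U_t=0$, then
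$x_{t+1}=x_t$, and $Z_{t+1}\ge Z_t$ because $\eta_{t+1}\le\eta_t$. This proves
the claim, and summation by parts gives
$\sum_{t=k}^{l-1}\eta_t^pX_t\le\eta_k^p\le1$. On the other hand,
$\bar X_t\ge d_t(s)/B-Bd_t(s)Z_t$ by (G2) and (G3). Using \eqref{eq:conc} and
$\theta\le1/(2B)$, we obtain
\[
B\sum_{t=k}^{l-1}\eta_t^pd_t(s)Z_t\ge\frac{\tau^{(p)}_s(k,l)}{2B}-2 .
\]
Since $x_t(a)\ge\eta_tZ_t/(2B)$, (P4) follows.
\end{proof}

The next lemma says that a state facing nearly constant action values does not
move against them. We handle the projection with a Moreau envelope, an idea
taken from \cite{davis}.

\begin{lemma}[One state]\label{lem:one}
Let $q=Q^{\pi'}(s,\cdot)$ for some policy $\pi'$. On an $\eps$-path, suppose
that $\tau_s(k,l)\le1$ and $\norm{Q_t(s,\cdot)-q}\le\xi$ for $k\le t<l$. Then
\[
\ip{x_l-x_k,q}\ge-C\xi\,\tau_s(k,l)-C\eps^{1/4},
\]
where $C$ does not depend on $\eps$, $\xi$ or $\pi'$.
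\end{lemma}
\begin{proof}
Put $\lambda=\eps^{1/4}$ and
$\phi(x)=\max_{y\in\Delta_\A}\{\ip{y,q}-\norm{y-x}^2/(2\lambda)\}$. Comparing
the maximizer $y$ with $x$ gives $\ip{y-x,q}\ge\norm{y-x}^2/(2\lambda)$. Hence
\[
\ip{y-x,q}\ge0,\qquad\norm{y-x}\le C\lambda,\qquad
0\le\phi(x)-\ip{x,q}\le C\lambda .
\]
By (P1) we can cut $[k,l]$ into at most $1+\eps^{-1/2}$ blocks, each of local
time at most $2\eps^{1/2}$. Let $[k',l']$ be a block and let $y$ be the
maximizer for $x_{k'}$. For $k'\le t<l'$, (P2) gives
\begin{align*}
\ip{y-x_t,Q_t(s,\cdot)}
&=\ip{y-x_{k'},q}+\ip{y-x_{k'},Q_t(s,\cdot)-q}+\ip{x_{k'}-x_t,Q_t(s,\cdot)}\\
&\ge-C\lambda\xi-C\eps^{1/2}.
\end{align*}
Therefore, by (P3),
\[
\phi(x_{l'})-\phi(x_{k'})\ge
\frac{\norm{x_{k'}-y}^2-\norm{x_{l'}-y}^2}{2\lambda}
\ge-C\xi\,\tau_s(k',l')-C\eps^{3/4}.
\]
Sum over the blocks and use $|\phi(x)-\ip{x,q}|\le C\lambda$ at both ends.
\end{proof}

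The following is the key step. It places no bound on the length of the path or
on the ratios of the local times.

\begin{lemma}[Values are almost monotone]\label{lem:mono}
For every $\delta>0$ there is $\eps>0$ such that, on every $\eps$-path,
$v_l(s)\ge v_k(s)-\delta$ for all states $s$ and all $k\le l$.
\end{lemma}
\begin{proof}
For $F\subseteq\St$, call $\sum_{s\notin F}\tau_s(k,l)$ the \emph{slow time} of
$[k,l]$. We prove the following by induction on $|F|$. The case $F=\St$ is the
lemma.
\begin{quote}
$\mathcal H(F)$: for all $L,\delta>0$ there is $\eps>0$ such that every
$\eps$-path on $[k,l]$ with slow time at most $L$ satisfies $v_l\ge v_k-\delta$
in every coordinate.
\end{quote}
Fix $F$ and assume $\mathcal H(F\setminus\{s\})$ for all $s\in F$. For
$F=\emptyset$ nothing is assumed.

Let $u_t$ be the optimal value function among the policies that agree with
$\pi_t$ outside $F$. This is the optimal value of an MDP, so one such policy
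attains it at all states, and $u_t\ge v_t$. Identity \eqref{eq:pd} gives
\begin{align}
\norm{u_t-u_{t'}}_\infty&\le
C\sum_{s\notin F}\norm{\pi_t(\cdot|s)-\pi_{t'}(\cdot|s)},\label{eq:ulip}\\
(1-\gamma)\norm{u_t-v_t}_\infty&\le
\max_{s\in F,\,a}\big(Q_t(s,a)-v_t(s)\big)\qquad\text{if }F\ne\emptyset.
\label{eq:ugap}
\end{align}
Fix a probability vector $\rho$ with smallest entry $\rho_{\min}>0$, and put
$\Phi_t=\rho^\top v_t$ and $\Psi_t=\rho^\top u_t\ge\Phi_t$. Fix
$h\in(0,\frac12]$, and call a time $t$ \emph{tight} if $\Psi_t-\Phi_t\le h^2$.
In Steps 1 and 2 we consider an $\eps$-path on $[k,l]$ with slow time at most
$2h$, where $\eps$ is small enough in terms of $\rho$ and $h$. The constants $C$
may depend on $\rho$, but not on $h$ or $\eps$.

\medskip\noindent
\textbf{Step 1.} \emph{If no tight time lies strictly between $k'$ and $l'$,
where $k\le k'\le l'\le l$, then $\Phi_{l'}\ge\Phi_{k'}-2h^2$.}

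By (P1) and (P2), one iteration changes $\Phi$ by at most $C\eps\le h^2$. This
settles the case $l'\le k'+1$. It is the only case when $F=\emptyset$, since
then all times are tight. Otherwise it remains to show
$\Phi_{l'}\ge\Phi_{k'+1}-h^2$.

Put $\beta=(1-\gamma)h^2$ and $\zeta=\rho_{\min}\beta/8$. Cut $[k'+1,l']$ into
epochs. An epoch starting at $t$ is complete at the first $t'$ with
$\min_{s\in F}\tau_s(t,t')\ge8/\beta$, and the last epoch may be incomplete. In
every epoch some $s\in F$ has local time at most $8/\beta+1$. We apply
$\mathcal H(F\setminus\{s\})$ with $L=8/\beta+2$. For small $\eps$ it shows that
\begin{equation}\label{eq:epoch}
\text{no coordinate of $v$ falls by more than $\zeta$ between two times of the
same epoch.}
\end{equation}

Let $[t,t']$ be a complete epoch. Since $t$ is not tight, \eqref{eq:ugap} gives
$s\in F$ and $a$ with $Q_t(s,a)-v_t(s)\ge\beta$. Suppose that
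$\norm{v_i-v_t}_\infty\le\beta/4$ for all $i\in[t,t']$. Then
$Q_i(s,a)-v_i(s)\ge\beta/2$ throughout the epoch. For $\eps\le\beta/4$,
\eqref{eq:adv} gives $\beta\tau_s(t,t')/4\le1+\eps<2$, which contradicts
$\tau_s(t,t')\ge8/\beta$. So some coordinate of $v$ moves by more than $\beta/4$
from its value at time $t$. By \eqref{eq:epoch} this move is upward, and
\[
\Phi_{t'}-\Phi_t\ge\rho_{\min}\beta/4-\zeta\ge0 .
\]
Thus complete epochs lose nothing, however many there are. The incomplete epoch
loses at most $\zeta\le h^2$.

\medskip\noindent
\textbf{Step 2.} \emph{We have $\Phi_l\ge\Phi_k-Ch^2$.}

If there is no tight time, this is Step 1. Otherwise let $t_0$ and $t_1$ be the
first and last tight times. By (P2) and \eqref{eq:ulip}, $u_t$ varies by at most
$Ch$ on $[k,l]$. For $t\in[t_0,t_1]$, let $t'\le t$ be the most recent tight
time. Step 1 gives
\[
\Phi_t\ge\Phi_{t'}-2h^2\ge\Psi_{t'}-3h^2\ge\Psi_t-Ch .
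\]
Since $u_t\ge v_t$ and $\rho_{\min}>0$, it follows that
$\norm{u_t-v_t}_\infty\le Ch$. Hence $\norm{v_t-u_{t_0}}_\infty\le Ch$ on
$[t_0,t_1]$.

Let $\pi'$ be a policy that attains $u_{t_0}$ and agrees with $\pi_{t_0}$
outside $F$. Let $\pi''$ agree with $\pi'$ on $F$ and with $\pi_{t_1}$ outside
$F$. For $s\notin F$ apply Lemma~\ref{lem:one} on $[t_0,t_1]$, with $\xi=Ch$,
$\tau_s\le2h$ and $\eps\le h^8$. This gives
$\ip{\pi''_s-\pi'_s,Q^{\pi'}(s,\cdot)}\ge-Ch^2$. For $s\in F$ the same inner
product is zero. By \eqref{eq:pd}, $u_{t_1}\ge v^{\pi''}\ge u_{t_0}-Ch^2$.
Applying Step 1 on $[t_1,l]$ and on $[k,t_0]$, we conclude that
\[
\Phi_l\ge\Phi_{t_1}-2h^2\ge\Psi_{t_1}-3h^2\ge\Psi_{t_0}-Ch^2
\ge\Phi_{t_0}-Ch^2\ge\Phi_k-Ch^2 .
\]

\noindent
\textbf{Step 3.} By (P1), when $|\St|\eps\le h$, a path with slow time at most
$L$ can be cut into at most $L/h+1$ pieces of slow time at most $2h$. By Step 2,
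$\Phi$ falls by at most $C(L+1)h$ along it. Given a state $s$, choose $\rho$ so
close to the point mass at $s$ that $|\rho^\top v^\pi-v^\pi(s)|\le\delta/4$ for
all $\pi$. Then choose $h$ with $C(L+1)h\le\delta/2$, and finally $\eps$. This
gives $v_l(s)\ge v_k(s)-\delta$. The smallest of these values of $\eps$ over $s$
proves $\mathcal H(F)$.
\end{proof}

\begin{lemma}[Long plateaus]\label{lem:limit}
For each $n$, consider an $\eps_n$-path on a finite interval $[k_n,l_n]$. The
paths may be unrelated and have different step sizes. Suppose that, as
$n\to\infty$,
\[
\eps_n\to0,\qquad\sum_{t=k_n}^{l_n-1}\eta_t^{j+1}\to\infty,\qquad
\max_{k_n\le t\le l_n}\norm{v_t-v}_\infty\to0
\]
for some vector $v$. Then $v=v^{\bar\pi}$ for some $\bar\pi\in\Lambda^j$.
\end{lemma}
\begin{proof}
Put $Q=R+\gamma Pv$. Pass to a subsequence along which $\pi_{k_n}$ converges to
some $\pi^\circ$ and each $\tau^{(p)}_s(k_n,l_n)$, $1\le p\le j+1$, is either
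bounded or tends to infinity. Let $S_p$ be the set of states for which it tends
to infinity. Since $\eta_t\le1$ and $d_t\ge\mu$,
\[
\operatorname{supp}\mu\subseteq S_{j+1}\subseteq\dots\subseteq S_1 .
\]
Dividing \eqref{eq:adv} by the local time and letting $n\to\infty$ gives
\begin{equation}\label{eq:greedy}
\max_aQ(s,a)\le v(s)\qquad\text{for }s\in S_1 .
\end{equation}
For $s\notin S_1$ put $\bar\pi_s=\pi^\circ_s$. For $s\in S_1$, let $p(s)$ be the
largest $p$ with $s\in S_p$. Along a further subsequence, put
\[
\bar\pi_s=\lim_{n\to\infty}\frac1{\tau^{(p(s))}_s(k_n,l_n)}
\sum_{t=k_n}^{l_n-1}\eta_t^{p(s)}d_t(s)\,\pi_t(\cdot|s).
\]
We have $\ip{\pi_t(\cdot|s),Q_t(s,\cdot)}=v_t(s)$, and $(v_t,Q_t)\to(v,Q)$
uniformly on the paths. Hence $\ip{\bar\pi_s,Q(s,\cdot)}=v(s)$ at every state.
So $v^{\bar\pi}=v$ and $Q^{\bar\pi}=Q$.

Let $s\in S_p$ and $P(s'|s,a)>0$. If $\bar\pi(a|s)>0$, then
$\sum_t\eta_t^{p(s)}d_t(s)\pi_t(a|s)\to\infty$, so
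$s'\in S_{p(s)}\subseteq S_p$ by \eqref{eq:flow}. If $a$ is arbitrary and
$p\ge2$, then (P4) and \eqref{eq:flow} give $s'\in S_{p-1}$. A route with
$i\le j$ deviations from $\bar\pi$ therefore ends in $S_{j+1-i}$. Thus
$\sigma^j_{\bar\pi}\subseteq S_1$, and \eqref{eq:greedy} shows that
$\bar\pi\in\Lambda^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Since $\eta_k\log k\to0$, we have $\sum_ke^{-c/\eta_k}<\infty$ for every $c>0$.
By Lemma~\ref{lem:path}, almost surely, for every $n$ there is $k_n\ge n$ such
that the run on $[k_n,\infty)$ is a $(1/n)$-path. Lemma~\ref{lem:mono} then
gives $\liminf_kv_k(s)\ge\limsup_kv_k(s)-\delta$ for all $s$ and all $\delta>0$.
So $v_k$ converges. Choose $l_n$ with $\sum_{t=k_n}^{l_n-1}\eta_t^{j+1}\ge n$,
and apply Lemma~\ref{lem:limit} and Proposition~\ref{prop:incl}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:trap}}

\begin{lemma}[Staying near a strict policy]\label{lem:stay}
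Let $\pi$ be strict in $\Lambda^j$ and let $r>0$. There is $C$, depending on
$\pi,j,r$, such that for all $k_0\le k_1\le\infty$,
\[
\Pr\Big(\sup_{k_0\le t\le k_1}\norm{\pi_t-\pi}>r\ \Big|\ \F_{k_0}\Big)\le
C\Big(\norm{\pi_{k_0}-\pi}^2+\sum_{k_0\le t<k_1}\eta_t^{j+2}\Big).
\]
\end{lemma}
\begin{proof}
Write $\ell=\ell_\pi$. For $\ell(s)\le j$ we have $\pi_s=e_{a_s}$, where $a_s$
is the unique maximizer of $Q^\pi(s,\cdot)$. Put $z_t(s)=1-\pi_t(a_s|s)$ and
$W_t(s)=\frac12\norm{\pi_t(\cdot|s)-\pi_s}^2\le z_t(s)^2$. After decreasing $r$,
continuity gives $\kappa>0$ such that $\norm{\pi_t-\pi}\le r$ implies
\begin{equation}\label{eq:gap}
\ip{\pi_s-\pi_t(\cdot|s),Q_t(s,\cdot)}\ge\kappa z_t(s)\qquad
\text{whenever }\ell(s)\le j .
\end{equation}
We may assume $k_1<\infty$, by monotone convergence. We may also assume
$\norm{\pi_{k_0}-\pi}\le r/2$, by taking $C\ge4/r^2$. Let $\nu$ be the minimum
of $k_1$ and the first $t\ge k_0$ with $\norm{\pi_t-\pi}>r$. All expectations
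below are conditional on $\F_{k_0}$.

\emph{States of level greater than $j$.} For $0\le i\le j+1$ define
\[
I_i=\E\sum_{t=k_0}^{\nu-1}\eta_t^{j+2-i}\sum_{s:\,\ell(s)\ge i}d_t(s).
\]
Then $I_0\le(1-\gamma)^{-1}\sum_{k_0\le t<k_1}\eta_t^{j+2}$. Let $i\le j$. The
set $\{\ell\ge i+1\}$ has no initial mass, and it can be entered only by a
deviation at a state of level $i$. Hence
\begin{equation}\label{eq:cut}
\sum_{s:\,\ell(s)\ge i+1}d_t(s)\le\frac1{1-\gamma}
\sum_{s:\,\ell(s)=i}d_t(s)z_t(s).
\end{equation}
Let $\ell(s)=i$. Take conditional expectations in \eqref{eq:onestep} with
$y=\pi_s$, multiply by $\eta_t^{j-i}$, and use \eqref{eq:gap} and
$\eta_{t+1}\le\eta_t$. On $\{t<\nu\}$ this gives
\[
\kappa\,\eta_t^{j+1-i}d_t(s)z_t(s)\le
\eta_t^{j-i}W_t(s)-\E\big[\eta_{t+1}^{j-i}W_{t+1}(s)\,\big|\,\F_t\big]
+B^3\eta_t^{j+2-i}d_t(s).
\]
Summing over $t<\nu$ and using \eqref{eq:cut}, we get
$I_{i+1}\le C(\norm{\pi_{k_0}-\pi}^2+I_i)$. So $I_{j+1}$ is bounded by the
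right-hand side of the lemma. The expected total movement of the rows with
$\ell(s)>j$, up to time $\nu$, is at most $B^2I_{j+1}$. By Markov's inequality,
the probability that one of them is farther than $r$ from $\pi_s$ at time $\nu$
is at most $2B^2I_{j+1}/r$.

\emph{States of level at most $j$.} Suppose (P1)--(P3) hold on $[k_0,k_1]$ and
$W_\nu(s)>r^2/2$ for such a state. Let $k<\nu$ be the last time with
$W_k(s)\le r^2/8$. Then $z_t(s)\ge r/4$ for $k<t<\nu$. With
$\tau=\tau_s(k,\nu)$, properties (P1) and (P3) and inequality \eqref{eq:gap}
give
\[
W_\nu(s)\le r^2/8-\tfrac14\kappa r(\tau-\eps)+\eps(1+\tau).
\]
This is less than $r^2/2$ if $\eps$ is small in terms of $\kappa$ and $r$, a
contradiction. By Lemma~\ref{lem:path}, (P1)--(P3) fail for this $\eps$ with
probability at most $C\sum_te^{-c/\eta_t}\le C\sum_t\eta_t^{j+2}$, with both
sums over $k_0\le t<k_1$.
\end{proof}

\begin{lemma}[Reaching any policy]\label{lem:reach}
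Let the schedule be admissible. For all policies $\pi_0,\pi$ and all $r'>0$,
there are arbitrarily large $k_0$ with $\Pr(\norm{\pi_{k_0}-\pi}\le r')>0$.
\end{lemma}
\begin{proof}
If $d_t(s)>0$, then for any $a$, with positive probability all $N$ samples
select $(s,a)$ and have $H'=0$. Call this outcome a \emph{push}. It changes only
row $s$, to $\proj[x_t+\eta_tb_te_a]$, where $b_t$ lies in a fixed compact
subinterval of $(0,\infty)$. Given a target $y\in\Delta_\A$, always push an
action that maximizes $y(a)-x_t(a)$. This maximum is at least
$\norm{y-x_t}/(2|\A|)$, so
\[
\norm{x_{t+1}-y}^2\le\norm{x_t-y}^2-c\,\eta_t\norm{x_t-y}+C\eta_t^2 .
\]
Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, repeated pushes bring $x_t$ into
any neighborhood of $y$ at arbitrarily late times.

A state has $d_t(s)>0$ whenever all rows at smaller distance have full support.
First treat the states in order of increasing distance, pushing each row close
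enough to the uniform distribution that it has full support. Then treat them in
order of decreasing distance, pushing each row to within $r'$ of $\pi_s$. This
is a finite sequence of outcomes, each of positive conditional probability, and
it can be made to end arbitrarily late.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trap}]
Take $C$ from Lemma~\ref{lem:stay} and choose $r'$ with $Cr'^2\le\frac14$. By
Lemma~\ref{lem:reach} there is $k_0$ such that
$C\sum_{t\ge k_0}\eta_t^{j+2}\le\frac14$ and the event
$\norm{\pi_{k_0}-\pi}\le r'$ has positive probability. Given this event, the run
stays within $r$ of $\pi$ forever with probability at least $\frac12$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}
\begin{proof}
Fix $j<|\St|$, a set $E\subseteq\St$ and actions $(a_s)_{s\in E}$. Let
$\mathcal R$ be the set of reward vectors for which some policy $\pi$ satisfies
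\[
\sigma^j_\pi\subseteq E,\qquad J^\pi<J^*,\qquad
\pi_s=e_{a_s}\ \text{ and }\ Q^\pi(s,a_s)\ge Q^\pi(s,a)
\quad(s\in E,\ a\ne a_s).
\]
Define $\mathcal R'$ in the same way, with strict inequalities between the
action values. The condition on $\sigma^j_\pi$ depends only on the support of
$\pi$, so both sets are semialgebraic by the Tarski--Seidenberg theorem.

Let $R\in\mathcal R$ with witness $\pi$. Subtract $t>0$ from $R(s,a)$ for all
$s\in E$ and $a\ne a_s$. This leaves $v^\pi$ unchanged, makes the inequalities
strict, and preserves $J^\pi<J^*$ for small $t$. So $\mathcal R$ lies in the
closure of $\mathcal R'$, and $\mathcal R\setminus\mathcal R'$ lies in the
boundary of $\mathcal R'$. The boundary of a semialgebraic set is closed and has
less than full dimension, hence measure zero \cite[Chapter~2]{bcr}. Discard
these finitely many boundaries.

Now suppose $D\ge1$. Take a suboptimal $\pi\in\Lambda^j$ with $j=D-1$, and put
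$E=\sigma^j_\pi$. At each $s\in E$, replace $\pi_s$ by a point mass on an action
$a_s$ in its support. All such actions are greedy, so the value is unchanged,
and $\sigma^j_\pi$ can only shrink. Hence $R\in\mathcal R$, and so
$R\in\mathcal R'$. A witness for $\mathcal R'$ is suboptimal and strict in
$\Lambda^{D-1}$.

Finally, for a deterministic policy $\pi$ and an action $a$ that it does not
play at $s$, the advantage $Q^\pi(s,a)-v^\pi(s)$ is a linear form in $R$ with
coefficient $1$ on $R(s,a)$. Outside the finitely many hyperplanes on which
these forms vanish, the maximizer of $Q^*(s,\cdot)$ is unique at every state.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
If the sum diverges, apply Theorem~\ref{th:conv} with $j=D$. If it converges,
then $D\ge1$ by admissibility, and by regularity some suboptimal $\pi$ is strict
in $\Lambda^{D-1}$. Choose $r,\delta>0$ such that $J<J^*-\delta$ on the ball of
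radius $r$ around $\pi$. By Theorem~\ref{th:trap} with $j=D-1$, with positive
probability $J^{\pi_k}<J^*-\delta$ for all large $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}
\begin{proof}
\textbf{(a)} Put $\underline J=\inf_{\pi\in\Lambda^j}J^\pi$. We claim that there
are $\eps$ and $C$ such that every finite $\eps$-path with
$\sum_t\eta_t^{j+1}\ge C$ contains a time with
$J^{\pi_t}\ge\underline J-\delta/2$.

If not, then for each $n$ there is a $(1/n)$-path with
$\sum_t\eta_t^{j+1}\ge n(n+1)$ on which $J^{\pi_t}<\underline J-\delta/2$
throughout. Mark $n+1$ times on it so that the sum of $\eta_t^{j+1}$ between
consecutive marks is at least $n$. Values lie in a bounded set, so two marks
$k_n<l_n$ satisfy $\norm{v_{k_n}-v_{l_n}}_\infty=o(1)$. By
Lemma~\ref{lem:mono},
\[
v_{k_n}-o(1)\le v_t\le v_{l_n}+o(1)\qquad\text{uniformly for }k_n\le t\le l_n .
\]
Along a subsequence, the values on $[k_n,l_n]$ therefore converge uniformly to
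some $v$ with $\mu^\top v\le\underline J-\delta/2$. This contradicts
Lemma~\ref{lem:limit}, and the claim follows.

Decrease $\eps$ so that Lemma~\ref{lem:mono} holds with $\delta/2$. If the run
on $[0,\lfloor e^{c/\eta}\rfloor]$ is an $\eps$-path, the conclusion of (a)
holds. By Lemma~\ref{lem:path} this fails with probability at most
$C'e^{c/\eta}e^{-c'/\eta}$, for some $C',c'>0$. With $c=c'/3$ and $\eta$ small,
this is at most $e^{-c/\eta}$.

\medskip\noindent
\textbf{(b)} Take $\pi,r,\delta$ as in the proof of Theorem~\ref{th:main}, start
at $\pi_0=\pi$, and apply Lemma~\ref{lem:stay} with $j=D-1$, $k_0=0$ and
$k_1=n$.

\medskip\noindent
\textbf{(c)} The case $\alpha>1/(D+1)$ follows from the proof of
Theorem~\ref{th:main}. Let $\alpha\le1/(D+1)$, so that $J^{\pi_k}\to J^*$ almost
surely. Let $\pi^*$ be the policy that plays the unique maximizer $a_s$ of
$Q^*(s,\cdot)$, and put $z_k(s)=1-\pi_k(a_s|s)$. By \eqref{eq:pd},
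\begin{equation}\label{eq:two}
J^*-J^\pi=\sum_{s,a}d^\pi(s)\pi(a|s)\big(v^*(s)-Q^*(s,a)\big)
=\sum_sd^{\pi^*}(s)\ip{\pi^*_s-\pi_s,Q^\pi(s,\cdot)}.
\end{equation}
By the first expression, every limit point of $(\pi_k)$ agrees with $\pi^*$ on
its own support, and hence on $\sigma_{\pi^*}$. So for $s\in\sigma_{\pi^*}$ we
have $z_k(s)\to0$, $d_k(s)\to d^{\pi^*}(s)>0$ and $Q_k(s,a_s)\to v^*(s)$. Also
$Q_k\le Q^*$. Hence there is $\kappa>0$ such that, for all large $k$,
\[
\E[X_k|\F_k]\ge\kappa z_k(s),\qquad\text{where }
X_k=\ip{e_{a_s}-x_k,g_k(s,\cdot)} .
\]
Divide \eqref{eq:onestep}, with $y=e_{a_s}$, by the step size and sum by parts.
Since $1/\eta_k-1/\eta_{k-1}\le1/\eta_0$ and
$\frac12\norm{x_k-e_{a_s}}^2\le z_k(s)^2$,
\[
\sum_{k<n}X_k\le\frac1{\eta_0}\sum_{k<n}z_k(s)^2+B^2\sum_{k<n}\eta_k .
\]
We use the strong law for square-integrable martingales
\cite[\S12.13--12.14]{williams}: almost surely, such a martingale converges if
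its predictable quadratic variation is bounded, and is of smaller order than
that variation otherwise. As $|X_k|\le2Bz_k(s)$, we get
\[
\kappa\sum_{k<n}z_k(s)\le
O(1)+O\Big(\sum_{k<n}z_k(s)^2\Big)+B^2\sum_{k<n}\eta_k .
\]
Since $z_k(s)\to0$, this gives $\sum_{k<n}z_k(s)=O(\sum_{k<n}\eta_k)$. The
second expression in \eqref{eq:two} yields the upper bound.

For the lower bound, take $s$ with $\mu(s)>0$ and $a\ne a_s$, and let $K_k$
indicate a kick at $(s,a)$. By Lemma~\ref{lem:grad} and the first expression in
\eqref{eq:two}, $J^*-J^{\pi_{k+1}}\ge c\,\eta_kK_k$ and
$\E[K_k|\F_k]\ge\mu(s)/B$. By the same strong law,
$\sum_{k<n}\eta_k(K_k-\E[K_k|\F_k])=o(\sum_{k<n}\eta_k)$, and the lower bound
follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:add}}
\begin{proof}
The quantity $(1-\gamma)T^mQ^\pi$ is continuous in $\pi$ and lies in
$[\min R,\max R]$. The proofs of Lemmas~\ref{lem:grad}, \ref{lem:path},
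\ref{lem:stay} and~\ref{lem:reach} use no other property of the action values.
They therefore hold for sampled PGTS with $T^mQ$ in place of $Q$. In
Lemma~\ref{lem:stay} the hypothesis becomes that $\pi$ plays the unique
maximizer of $(T^mQ^\pi)(s,\cdot)$ at every $s\in\sigma^j_\pi$.

Suppose $\sum_k\eta_k^{j+1}=\infty$ and $\pi_k\to\pi$. Almost surely, for every
$\eps$, some tail of the run satisfies (P1)--(P4) with this substitution. Let
$S_p=\{s:\sum_t\eta_t^pd_t(s)=\infty\}$, so that
$\operatorname{supp}\mu\subseteq S_{j+1}$. By \eqref{eq:flow}, an action with
$\pi(a|s)>0$ leads from $S_p$ into $S_p$. By (P4), every action leads from $S_p$
into $S_{p-1}$ for $2\le p\le j+1$. Hence $\sigma^j_\pi\subseteq S_1$. Dividing
(P3) by the local time shows that $\pi$ is greedy for $T^mQ^\pi$ on
$\sigma^j_\pi$. This set is closed under $P^\pi$. So \eqref{eq:koren}, applied
with the uniform initial distribution on $\sigma^j_\pi$, gives
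$\T^{m+1}v^\pi=v^\pi$ on $\sigma^j_\pi$. By \eqref{eq:add}, $\pi\in\Pi^{m+j}$.

For sharpness, let $\pi$ be the all-left policy of Example~\ref{ex:long} with
$n=m+j+1$. Then $\sigma^j_\pi=\{s_0,\dots,s_j,\bot\}$. The vectors $\T v^\pi$
and $v^\pi$ differ only at $s_n$, so $\T^mv^\pi=v^\pi$ at $\bot$ and at every
$s_i$ with $i\le n-m=j+1$. Hence $T^mQ^\pi=Q^\pi$ on $\sigma^j_\pi$, where
`left' is the unique maximizer. If $\sum_k\eta_k^{j+2}<\infty$, the proof of
Theorem~\ref{th:trap} shows that with positive probability the run eventually
stays in any prescribed neighborhood of $\pi$. Since $J^\pi<J^*$, this proves
the claim.
\end{proof}

\end{document}
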